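# Learning conditional value-at-risk in a misspecified hypothesis space: the optimal bias, and why no loss function attains it

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditional value-at-risk (VaR) is usually learned by minimizing the pinball loss, or a smoothed version of it, over a hypothesis space that only approximates the target. When the conditional density is bounded below but not above, the known bounds turn an approximation error $\eta$ into an estimation error $\sqrt\eta$. We determine how far this can be improved, for bounded hypotheses and conditional densities bounded below. First, changing the loss does not help. For every loss there is an example with uniform approximation error $\eta$ in which the expected loss has a minimizer with error of order at least $\sqrt\eta$. Second, other estimators do better. Under mild conditions on the parameters, we find the worst-case minimax $L^2$ risk over spaces of $N$ hypotheses, up to universal constants, for every law of the approximation error. A tournament without tuning parameters attains it. In particular, an $L^p$ approximation error $\eta$ has optimal bias of order $\eta^{p/(p+1)}$. Third, for norm-bounded linear readouts such as randomized neural networks, a one-pass algorithm attains this bias in polynomial time for all $3\le p\le\infty$, given the error scale and the density lower bound.

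Keywords: *Value-at-Risk, Quantile regression, Misspecification, Minimax lower bounds, Randomized neural networks.*

## 1 Introduction

Valuation adjustments in banking require conditional VaR and expected shortfall (ES) to be learned many times from simulated data. Nguyen (2020) studies a two-step scheme for this task. The VaR is learned by quantile regression, and the ES is then learned by least squares, with an error bound in which the VaR error is multiplied by the inverse tail probability. To save time, that report also tries randomized networks, whose hidden layer is frozen. In its experiments they work well for conditional means and poorly for the VaR.

A frozen hidden layer leaves an approximation error that more data cannot remove. Least squares passes such an error on unchanged. The VaR bound of the report either multiplies it by the square root of a ratio of density bounds or replaces it by its own square root. The ratio is infinite as soon as the loss has an atom near its VaR, as can happen when options expire worthless. We ask whether this amplification comes from the proof, from training by a loss, or from the statistical problem itself.

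### 1.1 Training by a Loss Function

Let $(X,Y)$ take values in $\mathbb R^d\times\mathbb R$, and let $F_x$ be the distribution function of $Y$ given $X=x$. At the confidence level $\alpha=1-\epsilon$, the conditional VaR is
$$q(x)=\min\{y:F_x(y)\ge\alpha\}.$$
We observe $n$ i.i.d. copies $(X_i,Y_i)$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathrm P_X)$ and drop the index when $p=2$. The empirical mean and $L^2$ norm are $\mathrm E_n$ and $\|\cdot\|_n$. The letters $c,C$ denote positive universal constants.

With unlimited data, training by a loss $l$ over a hypothesis space $\mathcal F$ returns
$$\tilde q\in\arg\min_{f\in\mathcal F}\mathrm E\,l(X,Y,f(X)).\tag{1}$$
The standard choice is the pinball loss $l(x,y,a)=\alpha(y-a)^++\epsilon(y-a)^-$. For this loss and a conditional density between $M_1$ and $M_2$, Theorem 3.2 of Nguyen (2020), proved in Barrera et al. (2022, Lemma 3.1), gives
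$$\|\tilde q-q\|^2\le\frac1{M_1}\min\Big\{2(2-\alpha)\inf_{f\in\mathcal F}\|f-q\|_1,\ M_2\inf_{f\in\mathcal F}\|f-q\|^2\Big\}.\tag{2}$$

### 1.2 Outline and Contributions

Section 2 defines the quantity $\omega$ that replaces the right-hand side of (2). Section 3 analyzes a tournament estimator, Section 4 proves the lower bounds, and Section 5 treats randomized networks.

All results use Assumptions 1 and 2 below, and the lower bounds use the parameter conditions (10). The contributions are:

1. the minimax risk over finite hypothesis spaces, with its dependence on the law of the approximation error and on $n,N,\epsilon,M_1,M_2$ (Theorems 3.2 and 4.1);
2. a lower bound for (1) that holds for every loss, including the Huber loss recommended by Nguyen (2020) (Theorem 4.3);
3. a polynomial-time algorithm for bounded linear readouts that reaches the optimal bias when $M_2=\infty$ and $p\ge3$ (Theorem 5.2).

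The table shows the worst-case order of the $L^2$ error with unlimited data, when $M_2=\infty$ and some hypothesis satisfies $\|f-q\|_p\le\eta$. The other parameters are fixed.

| | $p=1$ | $p=2$ | general $p$ | $p=\infty$ |
|---|---|---|---|---|
| Bound (2) | $\eta^{1/2}$ | $\eta^{1/2}$ | $\eta^{1/2}$ | $\eta^{1/2}$ |
| Best loss in (1) | $\eta^{1/2}$ | $\eta^{1/2}$ | $\eta^{1/2}$ | $\eta^{1/2}$ |
| Best estimator | $\eta^{1/2}$ | $\eta^{2/3}$ | $\eta^{p/(p+1)}$ | $\eta$ |

## 2 Conditional Value-at-risk under Misspecification

### 2.1 Assumptions and Definitions

**Assumption 1.** *We have $|q|<B$, and $|f|\le B$ for every $f\in\mathcal F$.*

**Assumption 2.** *There are $0<M_1\le M_2\le\infty$ such that, for $\mathrm P_X$-almost every $x$,*
$$M_1(y'-y)\le F_x(y')-F_x(y)\le M_2(y'-y)\qquad\text{for }-2B\le y<y'\le2B.$$

Atoms are allowed when $M_2=\infty$. No moment of $Y$ is required. Put
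$$G_x=F_x-\alpha,\qquad \Lambda(t)=\min\{M_2t^2,\ \epsilon t^++\alpha t^-\},\qquad\Lambda(0)=0.$$
The function $G_x$ is nondecreasing with values in $[-\alpha,\epsilon]$. It is negative to the left of $q(x)$ and nonnegative from $q(x)$ on. Hence, for $|y|\le2B$,
$$M_1(y-q(x))^2\le(y-q(x))\,G_x(y)\le\Lambda(y-q(x)).\tag{3}$$
Taking $y=2B$, and bounding the mass of $[-2B,2B]$ by one, we also get
$$M_1B\le\min\{\epsilon,1/4\}.\tag{4}$$

**Definition 2.1** (Truncated approximation error). *For a law $\mu$ on $\mathbb R$, let*
$$\omega(\mu)^2=\inf_{\tau\ge0}\Big\{\tau^2+\frac1{M_1}\int_{|t|>\tau}\Lambda(t)\,\mu(dt)\Big\}.\tag{5}$$
*We write $\omega(f)$ when $\mu$ is the law of $f(X)-q(X)$.*

The choice $\tau=0$ shows that $\inf_f\omega(f)^2$ is at most the right-hand side of (2). A positive $\tau$ exempts small errors from amplification. By (3), $\|f-q\|\le\omega(f)$.

For $1\le p<\infty$ let $\omega_p(\eta)=(\eta^p/M_1)^{1/(p+1)}$, and let $\omega_\infty(\eta)=\eta$. For finite $p$ we have $\Lambda(t)\le|t|^p\tau^{1-p}$ when $|t|>\tau$. Taking $\tau=\omega_p(\eta)$ therefore gives, for all $1\le p\le\infty$,
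$$\|f-q\|_p\le\eta\quad\Longrightarrow\quad\omega(f)^2\le2\,\omega_p(\eta)^2.\tag{6}$$

### 2.2 Overview of Earlier Work

Angrist et al. (2006) showed that misspecified quantile regression minimizes a density-weighted squared error. Error bounds usually pass through the excess pinball risk and a calibration inequality (Steinwart & Christmann 2011), as (2) does. An upper density bound is then used to make the approximation term quadratic. It is assumed in the optimal rates of Padilla et al. (2020) for ReLU networks and of Wang & Feng (2024) for random features; see also Shen et al. (2025, Section 4.2). Our gain over these works is in the approximation term. Fast statistical rates are already known.

Optimal approximation factors have been found for density estimation (Bousquet et al. 2019) and off-policy evaluation (Amortila et al. 2023). The closest work to Section 3 is Amortila et al. (2024). They show that least squares amplifies a uniform approximation error under covariate shift, and they remove the amplification by comparing two hypotheses only where these differ substantially. We borrow this filter, and combine it with the selection rule of Birgé (2006). Their procedure is not known to be computationally tractable.

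Section 5 uses defensive forecasting (Vovk et al. 2005), whose potential argument goes back to Blackwell (1956). Related calibration conditions appear in Gopalan et al. (2022) for polynomial tests, and in Jung et al. (2023) and Perdomo & Recht (2025) for quantiles. Weights that balance moments are standard in causal inference (Zubizarreta 2015). What we add is Lemma 5.1, which turns two sets of weights and cubic tests into an optimal bound on the quantile error.

## 3 Convergence Analysis for the Tournament Approach

### 3.1 The Estimator

Let $\mathcal F$ have $N$ elements. For $f,g\in\mathcal F$ and $\Delta=g-f$, define
$$T(g,f)=\mathrm E_n\Big[\Delta(X)\,\mathbb 1_{\{|\Delta(X)|>\|\Delta\|_n/2\}}\Big(\mathbb 1_{\{Y\le(f(X)+g(X))/2\}}-\alpha\Big)\Big].$$
Then $T(g,f)=-T(f,g)$, and a positive value favours $f$.

**Algorithm 1** (Tournament). *Return a minimizer $\hat q$ over $\mathcal F$ of*
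$$\operatorname{rad}(g)=\max\{\|g-f\|_n:\ f\in\mathcal F,\ T(g,f)\ge0\}.$$

The algorithm does not use $B$, $M_1$, $M_2$ or the approximation error.

### 3.2 The Error of $\hat q$

We start with a pointwise inequality.

**Lemma 3.1.** *At almost every $x$, let $\Delta=g(x)-f(x)$, $e=f(x)-q(x)$ and $G=G_x\big((f(x)+g(x))/2\big)$. Then*
$$\Delta G-\tfrac18|\Delta G|-\tfrac1{16}M_1\Delta^2\ \ge\ \tfrac18M_1\Delta^2-8\Lambda(e)\mathbb 1_{\{|e|>|\Delta|/4\}}.$$

*Proof.* We may assume $\Delta\ne0$. The midpoint exceeds $q(x)$ by $e+\Delta/2$. If $|e|\le|\Delta|/4$, this number has the sign of $\Delta$ and modulus at least $|\Delta|/4$. Then $\Delta G\ge M_1\Delta^2/4$ by (3), which suffices.

If $|e|>|\Delta|/4$, monotonicity of $G_x$ and (3) give $\Delta G\ge\Delta G_x(f(x))\ge-4\Lambda(e)$. They also give $M_1\Delta^2\le16\Lambda(e)$. The left-hand side is therefore at least $\frac18M_1\Delta^2-\frac92\Lambda(e)-3\Lambda(e)$. □

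Fix $\delta\in(0,1)$, and put $L=\log(3N/\delta)$ and $v=\epsilon L/(nM_1^2)$. Choose $f\in\mathcal F$ and $\tau\ge0$ such that, with $e=f-q$ and $H=\Lambda(e)\mathbb 1_{\{|e|>\tau\}}$,
$$\Omega:=\tau^2+\mathrm EH/M_1\le\min_{g\in\mathcal F}\omega(g)^2+v.$$

Take $g\in\mathcal F$, let $D=\|g-f\|_n$, and condition on $X_1,\dots,X_n$. The summands of $T(g,f)$ are independent and differ from their means by at most $2B$. A summand that passes the filter has mean $\Delta G$, and its variance is at most $\Delta^2(\epsilon+|G|)$.

Apply Theorem 7.1 with $\lambda=M_1/(16\epsilon)$. By (4), $2B\lambda\le1/8$. So the mean of such a summand, minus $\lambda$ times its variance, is at least the left-hand side in Lemma 3.1. Moreover $\mathrm E_n[\Delta^2\mathbb 1_{\{|\Delta|>D/2\}}]\ge3D^2/4$. With probability at least $1-e^{-L}$, we obtain
$$T(g,f)\ge\tfrac3{32}M_1D^2-8\,\mathrm E_n\big[\Lambda(e)\mathbb 1_{\{|e|>D/8\}}\big]-16M_1v.\tag{7}$$

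Next, $0\le H\le2B$ and $0\le\Delta^2\le4B^2$. By (17) and (4), each of the inequalities
$$\mathrm E_nH\le2\,\mathrm EH+2M_1v,\qquad\|g-f\|^2\le2\|g-f\|_n^2+16v\tag{8}$$
holds with probability at least $1-e^{-L}$. Thus (7) and (8) hold for all $g$ simultaneously with probability at least $1-\delta$.

On this event, let $r^2=171\,\Omega+342\,v$. If $D>r$, then $D/8\ge\tau$, and so
$$T(g,f)\ge M_1\big(\tfrac3{32}D^2-16\,\Omega-32\,v\big)>0.$$
It follows that $\operatorname{rad}(f)\le r$, while $\operatorname{rad}(g)>r$ whenever $\|g-f\|_n>r$. Hence $\|\hat q-f\|_n\le r$. Together with (8) and $\|f-q\|^2\le\Omega$, this proves the following theorem.

**Theorem 3.2** (Error of the tournament). *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\|\hat q-q\|^2\le C\Big(\min_{f\in\mathcal F}\omega(f)^2+\frac{\epsilon\log(3N/\delta)}{nM_1^2}\Big).\tag{9}$$

Integrating over $\delta$ gives the same bound in expectation, with $\log(3N)$ in the second term.

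**A. Extension to infinite spaces**

Suppose $\sup|f'-f|\le\rho$, and let $e'=f'-q$. If $|e'|>\tau+2\rho$, then $e$ has the sign of $e'$, $|e|>\tau$ and $|e'|\le2|e|$. In that case $\Lambda(e')\le4\Lambda(e)$. Therefore $\omega(f')^2\le4\omega(f)^2+8\rho^2$.

Run on a uniform $\rho$-net of $\mathcal F$ with $N$ elements, the tournament thus satisfies (9) with $\inf_{\mathcal F}\omega(f)^2+\rho^2$ as first term. Uniform approximation results for networks with bounded weights can then be used without any upper density bound.

## 4 Lower Bounds

Throughout this section,
$$d\ge2,\qquad\epsilon\le1/2,\qquad M_1B\le\epsilon/8,\qquad M_2\ge4M_1.\tag{10}$$
The last two conditions strengthen the necessary ones, $M_1B\le\epsilon$ and $M_2\ge M_1$, by constant factors.

For a continuous increasing $G:[-2B,2B]\to[-\alpha,\epsilon]$, let $\Pi[G]$ be the law with distribution function $\alpha+G$ on $[-2B,2B]$, whose remaining masses are uniform on $[-3B,-2B]$ and on $[2B,3B]$. The map $G\mapsto\Pi[G]$ is affine, and the VaR of $\Pi[G]$ is the zero of $G$. Subtracting a constant $\beta$ from $G$ adds $\beta\nu$ to the law, where
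$$\nu=\mathrm{Unif}[2B,3B]-\mathrm{Unif}[-3B,-2B].$$
For $|t|\le B/2$, the law $\Pi_t=\Pi[y\mapsto M_1(y-t)]$ has VaR $t$, and $\Pi_t=\Pi_0+M_1t\,\nu$.

### 4.1 Arbitrary Estimators

Given a law $\mu$ on $[-B/2,B/2]$, let $\mathcal P(\mathcal F,\mu)$ consist of the laws that satisfy Assumptions 1 and 2 and for which some $f\in\mathcal F$ has
$$\mathrm P\big(f(X)-q(X)\in A\big)\le\mu(A)\quad\text{for all Borel }A\subset\mathbb R\setminus\{0\}.$$

**Theorem 4.1** (Minimax risk). *Under (10), for all such $\mu$, all $n\ge1$ and all $N\ge2$,*
$$\sup_{|\mathcal F|\le N}\ \inf_{\hat q}\ \sup_{\mathcal P(\mathcal F,\mu)}\mathrm E\|\hat q-q\|^2\ \asymp\ \min\Big\{B^2,\ \omega(\mu)^2+\frac{\epsilon\log N}{nM_1^2}\Big\},$$
*with universal constants. The infimum is over all estimators, whether or not they take values in $\mathcal F$.*

*Proof.* The upper bound follows from Theorem 3.2 and $\|\hat q-q\|\le2B$. We prove the lower bound for each term separately.

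*Step 1: a mixture that moves the VaR.* Let $G^0(y)=M_1y$ and $\pi(0)=0$. For $0<|t|\le B/2$, put
$$G^t(y)=M_1(y+t)+\frac{\Lambda(t)}{4t}\min\Big\{1,\Big(\frac{2(y+t)}t\Big)^+\Big\},\qquad\frac1{\pi(t)}=2+\frac{\Lambda(t)}{2M_1t^2}.$$
The function $G^t$ vanishes at $-t$, and its slope lies between $M_1$ and $M_1+M_2/2\le M_2$. Its second term lies in $[-\alpha/4,\epsilon/4]$, so its range lies in $[-\alpha,\epsilon]$. The mixture
$$\bar G^t=(1-\pi(t))\,G^0+\pi(t)\,G^t$$
obeys the same slope and range bounds. By the choice of $\pi(t)$, it vanishes at $-t/2$.

*Step 2: the covariates.* Let $\mu'(dt)=\mu(dt)/\pi(t)$ on $t\ne0$. If $\mu'$ has mass at most one, set $\tau=0$, and let $\mu^*$ be $\mu'$ with the missing mass put at $0$. Otherwise, choose $\tau>0$ such that
$$\mu'(|t|>\tau)\le1\le\mu'(|t|\ge\tau).$$
Then let $\mu^*$ be $\mu'$ restricted to $\{|t|>\tau\}$, plus the fraction of $\mu'$ on $\{|t|=\tau\}$ that brings the mass to one.

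In both cases $V=\int t^2\,d\mu^*$ satisfies
$$V\ge\tau^2\qquad\text{and}\qquad V\ge\frac1{2M_1}\int_{|t|>\tau}\Lambda\,d\mu.$$
Hence $3V\ge\omega(\mu)^2$. Let $X=(Z,U,0,\dots,0)$, with $Z\sim\mu^*$ and $U$ uniform on $[0,1)$ independent. Take $\mathcal F=\{0,g\}$, where $g(X)=-Z/2$.

*Step 3: indistinguishable laws.* Under $\mathrm P_0$, let $Y$ have conditional law $\Pi[\bar G^Z]$. Then $q=g$, so $\mathrm P_0\in\mathcal P(\mathcal F,\mu)$.

Let $J=n^2$ and $\xi=(\xi_0,\dots,\xi_{J-1})\in[0,1)^J$. Under $\mathrm P_\xi$, let $Y$ have conditional law $\Pi[G^Z]$ if the fractional part of $JU+\xi_{\lfloor JU\rfloor}$ is below $\pi(Z)$, and $\Pi[G^0]$ otherwise. The VaR $q_\xi$ equals $-Z$ in the first case and $0$ in the second. Outside $0$, the law of $0-q_\xi$ is $\pi\mu^*\le\mu$, so $\mathrm P_\xi\in\mathcal P(\mathcal F,\mu)$. Also $\|q_\xi-g\|=\sqrt V/2$.

Now draw $\xi$ uniformly. With probability at least $1/2$, the integers $\lfloor JU_i\rfloor$ are distinct. Given covariates with this property, the $Y_i$ are independent with laws $\Pi[\bar G^{Z_i}]$, exactly as under $\mathrm P_0$. The two laws of the sample are therefore within total variation distance $1/2$.

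Consequently, either $\|\hat q-g\|\ge\sqrt V/4$ has probability at least $1/4$ under $\mathrm P_0$, or the opposite event has probability at least $1/4$ under some $\mathrm P_\xi$. In both cases the risk is at least $V/64\ge\omega(\mu)^2/192$.

*Step 4: the statistical term.* Let $X$ be uniform on $k=\lfloor\log_2N\rfloor$ points, each carrying the law $\Pi_t$ or $\Pi_{-t}$, where
$$t^2=\min\Big\{\frac{B^2}4,\frac{k\epsilon}{32nM_1^2}\Big\}.$$
Let $\mathcal F$ consist of the $2^k$ resulting VaR functions. The laws $\Pi_{\pm t}$ differ only on the two outer intervals, whose masses are at least $\epsilon/2$ and change by $2M_1t$. Their $\chi^2$ divergence is thus at most $16M_1^2t^2/\epsilon$.

Two samples whose laws differ at one point then have Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. A wrong sign at one point costs at least $t^2/k$, so Theorem 7.2 gives a risk of at least $t^2/4$. □

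**Corollary 4.2** (Optimal exponents). *Assume (10), $1\le p\le\infty$ and $\omega_p(\eta)\le B/2$. Replace the condition involving $\mu$ by $\min_f\|f-q\|_p\le\eta$. Then Theorem 4.1 holds with $\omega(\mu)$ replaced by*

- *$\omega_p(\eta)$, if $M_2=\infty$;*
- *$\min\{\eta\sqrt{M_2/M_1},\ \omega_2(\eta)\}$, if $p=2$.*

*Proof.* The upper bounds follow from (6) and from $\tau=0$ in (5). For the lower bounds, let $t=\omega_p(\eta)$, and let $\mu$ put mass $M_1t$ at $-t$ and the rest at $0$. This law has $L^p$ norm $\eta$, and $\omega(\mu)^2=\min\{\alpha t^2,M_2t^3\}$. □

### 4.2 Arbitrary Loss Functions

We call *loss* any function $l(x,y,a)$ that is integrable in $y\in[-3B,3B]$ for all $x$ and $a$. It need not be convex, continuous or consistent for the quantile. It may be tuned with $\eta,\epsilon,B,M_1,M_2$, but it is fixed before the law and the hypothesis space.

**Theorem 4.3** (Bias of loss minimization). *Assume (10), let $0<\eta\le B/2$, and put*
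$$D_*^2=\min\Big\{B^2,\ \frac{\epsilon\eta}{M_1},\ \frac{M_2\eta^2}{M_1}\Big\}.$$
*For every loss, there are a law and a space $\mathcal F=\{f,g\}$ satisfying Assumptions 1 and 2, with $\|f-q\|_\infty\le\eta$, such that (1) has a solution with*
$$\mathrm P\big(|\tilde q(X)-q(X)|\ge D_*/12\big)\ge1/2.$$
*If the loss is convex in $a$, the same statement holds with $\mathcal F$ the segment joining $f$ and $g$.*

The idea is that a loss which separates predictions a distance $D$ apart must also be sensitive to some step of size $\eta/3$ between them. We place a density spike at that step.

*Proof.* Conditions (10) give $D_*\ge2\eta$. Put
$$\rho=\eta/3,\qquad K=\lfloor D_*/(2\eta)\rfloor,\qquad D=K\rho,\qquad\beta=\min\{\epsilon,M_2\eta\}/6.$$
Then $D_*/12\le D\le D_*/6$. Since $\beta\rho=\Lambda(\eta)/18$ and $M_1D^2\le\Lambda(\eta)/36$, we have
$$\tfrac32M_1D\le\beta/K.\tag{11}$$

Let $X$ be uniform on two points $x_1,x_2$. For a signed measure $m$, write
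$$L_j(m;a,b)=\int\big[l(x_j,y,a)-l(x_j,y,b)\big]\,m(dy).$$
Label the points so that $\Xi:=|L_1(\nu;D,0)|\ge|L_2(\nu;D,0)|$. Fix $k\in\{0,1\}$. We construct functions $g$ and $h$ such that the expected loss of $g$ is at most that of $h$, and we set $f=h+k(h-g)$.

*At $x_2$.* Since $\Pi_t=\Pi_0+M_1t\nu$,
$$L_2(\Pi_{-kD};D,0)+L_2(\Pi_{(1+k)D};0,D)=-(1+2k)M_1D\,L_2(\nu;D,0)\le3M_1D\,\Xi.$$
One of the two terms on the left is at most $\frac32M_1D\,\Xi$. If it is the first, use the law $\Pi_{-kD}$ and $(g,h)=(D,0)$. Otherwise use $\Pi_{(1+k)D}$ and $(g,h)=(0,D)$. In both cases $f(x_2)=q(x_2)$.

*At $x_1$.* By telescoping, some $a\in\{0,\rho,\dots,D-\rho\}$ satisfies $|L_1(\nu;a+\rho,a)|\ge\Xi/K$. Let $Q_\pm=\Pi[G_\pm]$, where
$$G_\pm(y)=M_1(y-a)+\beta\max\Big\{-1,\min\Big\{1,\frac{y-a}\rho\Big\}\Big\}\mp\beta.$$
These functions have slope between $M_1$ and $M_1+\beta/\rho\le M_2$. They are bounded by $3M_1B+2\beta\le\epsilon$, and they vanish in $[a-\rho,a+\rho]$.

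Since $Q_+-Q_-=2\beta\nu$, one of the two laws, say $Q$, has $|L_1(Q;a+\rho,a)|\ge\beta\Xi/K$. Use $Q$, and assign the values $a$ and $a+\rho$ to $g(x_1)$ and $h(x_1)$ in the order that gives
$$L_1\big(Q;g(x_1),h(x_1)\big)\le-\beta\Xi/K.$$
Then $f(x_1)\in[a-\rho,a+2\rho]$, so $|f(x_1)-q(x_1)|\le\eta$.

*Conclusion.* All of $f,g,q$ take values in $[-D,2D]\subset[-B/3,B/3]$. By (11), the expected loss of $g$ is at most that of $h$.

For $k=0$ we have $h=f$. So $g$ solves (1) on $\{f,g\}$, and its error at $x_2$ is $D$.

For $k=1$, $h$ is the midpoint of $f$ and $g$. If the loss is convex, the expected loss is convex and continuous on the segment from $f$ to $g$, and it has a minimizer between $h$ and $g$. The error of this minimizer at $x_2$ is at least $D$. □

**Remark 4.4.** *The order $D_*$ is sharp.* The conditional excess pinball risk at $a$ is $\int_{q}^aG_x$, which lies between $M_1(a-q)^2/2$ and $\Lambda(a-q)$. Use as loss the pinball loss evaluated at $a+\eta$. If $\|f-q\|_\infty\le\eta$, the excess risk of $f$ is at most $\Lambda(2\eta)\le4\Lambda(\eta)$. Every solution of (1) then satisfies
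$$\|\tilde q-q\|\le\min\big\{2B,\ \eta+\sqrt{8\Lambda(\eta)/M_1}\big\}\le CD_*.$$

## 5 Randomized Neural Networks

The tournament enumerates the hypotheses, and Theorem 4.3 rules out replacing it by a convex loss. We now give an efficient method for
$$\mathcal F=\{x\mapsto\theta\cdot\phi(x):\theta\in\Theta\}.$$
Here $\phi:\mathbb R^d\to\mathbb R^u$ is a frozen hidden layer with Euclidean norm $|\phi|\le1$, and $\Theta$ is a nonempty closed convex subset of the ball of radius $B$.

### 5.1 Training Algorithm

The algorithm issues a VaR forecast $v_i$ before seeing $Y_i$, and regresses the readout on these forecasts. It also issues weights $w^+$ and $w^-$, which compensate for the probability mass just above and just below the forecast. Forecasts and weights are chosen to keep four residuals nearly uncorrelated with the cubic features
$$\Phi(x,v)=3^{-3/2}\,\big(1,\ v/B,\ \phi(x)\big)^{\otimes3},\qquad|\Phi(x,v)|\le1\ \text{ for }|v|\le B.$$

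**Algorithm 2** (Balanced forecasting). *Input: $\tau\in(0,B/2]$ and $M_1$.*

Set $\kappa=2M_1\tau$ and $A^\pm=W^\pm=0$, and take any $\theta_1\in\Theta$. For $i=1,\dots,n$:

1. For $v\in[-B,B]$, define
$$c^\pm(v)=\langle W^\pm,\Phi(X_i,v)\rangle,\qquad w^\pm(v)=\min\{1,\max\{0,-c^\pm(v)\}\},$$
$$h(v)=\sum_\pm w^\pm(v)\,\langle A^\pm,\Phi(X_i,v)\rangle.$$
2. If $h(-B)\ge0$, set $v_i=-B$. Otherwise, if $h(B)\le0$, set $v_i=B$. Otherwise, find $v_i$ with $|h(v_i)|\le1$ by bisection. Put $w_i^\pm=w^\pm(v_i)$.
3. Read $Y_i$, and let
$$\xi_i=\mathbb 1_{\{Y_i\le v_i\}}-\alpha,\qquad\zeta_i^+=\mathbb 1_{\{v_i<Y_i\le v_i+2\tau\}},\qquad\zeta_i^-=\mathbb 1_{\{v_i-2\tau<Y_i\le v_i\}}.$$
4. Add $w_i^\pm\xi_i\,\Phi(X_i,v_i)$ to $A^\pm$, and add $(w_i^\pm\zeta_i^\pm-\kappa)\,\Phi(X_i,v_i)$ to $W^\pm$.
5. Set $\theta_{i+1}=\operatorname{proj}_\Theta\big(\theta_i-n^{-1/2}(\theta_i\cdot\phi(X_i)-v_i)\,\phi(X_i)\big)$.

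*Output: $\hat q=\big(\frac1n\sum_{i=1}^n\theta_i\big)\cdot\phi\in\mathcal F$.*

The function $h$ is built from four cubic polynomials and is $O(n^2)$-Lipschitz in $v/B$. Each observation therefore costs $O(u^3+\log n)$ arithmetic operations, one evaluation of $\phi$ and one projection.

### 5.2 Convergence Analysis

Define the cubic polynomials
$$\psi_\pm(\Delta)=(\tau\mp\Delta)^3-64\tau^3,\qquad\gamma_\pm(\Delta)=4(\Delta\pm\tau)^3.$$
The cubic terms cancel in the sum
$$\psi_+(\Delta)+\psi_-(\Delta)=6\tau\Delta^2-126\tau^3.\tag{12}$$

**Lemma 5.1.** *Fix $x$, $f\in\mathcal F$ and $v\in[-B,B]$. Put $\Delta=v-f(x)$, $e=f(x)-q(x)$, $R=|e|^3\mathbb 1_{\{|e|>\tau\}}$ and*
$$S^+=G_x(v+2\tau)-G_x(v),\qquad S^-=G_x(v)-G_x(v-2\tau).$$
*Then $S^\pm\psi_\pm(\Delta)\le G_x(v)\,\gamma_\pm(\Delta)+32R$.*

*Proof.* Write $G=G_x$ and $q=q(x)$. We only use that $G$ is nondecreasing, bounded by one in modulus, nonpositive on $(-\infty,q)$ and nonnegative on $(q,\infty)$. These properties are preserved when $(G(y),q,v,f)$ is replaced by $(-G(-y),-q,-v,-f)$, which exchanges the two claims. It is thus enough to treat the minus sign.

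Let $z=\Delta-\tau$, so that $v-q=z+\tau+e$. Since $(z+2\tau)^3\le4(z^+)^3+32\tau^3$, it suffices to prove
$$I:=S^-(z^+)^3-z^3G(v)\le8\tau^3S^-+8R.$$
We may assume $I>0$, and hence $z\ne0$.

If $z>0$, then $I=-z^3G(v-2\tau)$. So $v-2\tau\le q$, which gives $z\le\tau+|e|$. If moreover $|e|\le\tau$, then $v>q$, and therefore $-G(v-2\tau)\le S^-$.

If $z<0$, then $I=|z|^3G(v)$. So $v\ge q$, which gives $|z|\le\tau+|e|$. If moreover $|e|\le\tau$, then $v-2\tau<q$, and therefore $G(v)\le S^-$.

In both cases, $I\le8\tau^3S^-$ when $|e|\le\tau$, and $I\le8|e|^3$ otherwise. □

**A. The residual sums**

Let $V_i=\sum_\pm(|A^\pm|^2+|W^\pm|^2)$ after step $i$. All four residuals lie in $[-1,1]$, so
$$\mathrm E[V_i-V_{i-1}\mid\text{past},X_i]\le2G_{X_i}(v_i)h(v_i)+2\sum_\pm(w_i^\pm S_i^\pm-\kappa)\,c^\pm(v_i)+4,$$
where $S_i^\pm$ is evaluated at $(X_i,v_i)$.

Since $G_x(-B)\le0\le G_x(B)$, Step 2 ensures that $G_{X_i}(v_i)h(v_i)\le1$. Assumption 2 gives $S_i^\pm\ge\kappa$. Each product $(wS-\kappa)c$ is at most $\kappa$, because:

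- if $c\ge0$, then $w=0$ and the product is nonpositive;
- if $c\le-1$, then $w=1$ and the product is nonpositive;
- if $-1<c<0$, the product is at most $\kappa|c|$.

By (4), $\kappa\le1/4$. Hence
$$\mathrm EV_n\le7n.\tag{13}$$

**B. The forecasts**

Fix $f=\theta\cdot\phi\in\mathcal F$ and let $\Delta_i=v_i-f(X_i)$. Write $\kappa\psi=wS\psi-(wS-\kappa)\psi$, and apply Lemma 5.1 with $0\le w\le1$. By (12),
$$\kappa(6\tau\Delta_i^2-126\tau^3)\le\sum_\pm\Big[w_i^\pm G_{X_i}(v_i)\gamma_\pm(\Delta_i)-(w_i^\pm S_i^\pm-\kappa)\psi_\pm(\Delta_i)\Big]+64R(X_i).\tag{14}$$
The quantities $v_i$ and $w_i^\pm$ are fixed before $Y_i$ is read. In expectation we may therefore replace $G_{X_i}(v_i)$ by $\xi_i$, and $S_i^\pm$ by $\zeta_i^\pm$.

Next,
$$(v-f(x)\pm\tau)^3=\big\langle3^{3/2}(\pm\tau,B,-\theta)^{\otimes3},\ \Phi(x,v)\big\rangle,$$
and the coefficient tensor has norm at most $27B^3$. The constant $64\tau^3$ has a coefficient tensor of norm at most $42B^3$. So each of $\gamma_\pm$ and $\psi_\pm$ is a fixed linear form in $\Phi$, of norm at most $108B^3$.

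After the replacement, the sum over $i$ and $\pm$ of the brackets in (14) is thus a linear form in the final $(A^\pm,W^\pm)$, bounded by $216B^3\sqrt{V_n}$. Using (13) and dividing by $6\kappa\tau n=12M_1\tau^2n$, we get
$$\frac1n\sum_{i=1}^n\mathrm E\Delta_i^2\le21\tau^2+\frac{6\,\mathrm ER+48B^3/\sqrt n}{M_1\tau^2}.\tag{15}$$

**C. The readout**

We use the standard analysis of online gradient descent (Zinkevich 2003). Let $b_i=(\theta_i-\theta)\cdot\phi(X_i)$. We have $|b_i-\Delta_i|\le2B$ and $2b_i(b_i-\Delta_i)\ge b_i^2-\Delta_i^2$. Step 5 then gives
$$|\theta_{i+1}-\theta|^2\le|\theta_i-\theta|^2-n^{-1/2}(b_i^2-\Delta_i^2)+4B^2/n.$$
Sum over $i$. Since $\theta_i$ is independent of $X_i$, Jensen's inequality yields
$$\mathrm E\|\hat q-f\|^2\le\frac1n\sum_{i=1}^n\mathrm Eb_i^2\le\frac1n\sum_{i=1}^n\mathrm E\Delta_i^2+\frac{8B^2}{\sqrt n}.$$
Finally, $\|f-q\|^2\le\tau^2+\mathrm ER/\tau$, while $M_1\tau\le1$ and $\tau\le B$. Combined with (15), this gives the following theorem.

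**Theorem 5.2** (Error of balanced forecasting). *Under Assumptions 1 and 2, for every $\tau\in(0,B/2]$ and every $f\in\mathcal F$, Algorithm 2 satisfies*
$$\mathrm E\|\hat q-q\|^2\le C\bigg(\tau^2+\frac{\mathrm E\big[|f-q|^3\mathbb 1_{\{|f-q|>\tau\}}\big]+B^3/\sqrt n}{M_1\tau^2}\bigg).\tag{16}$$
*In particular, suppose that $\|f-q\|_p\le\eta$ for some $3\le p\le\infty$, that $\tau=\omega_p(\eta)\le B/2$, and that $n\ge B^6/(M_1^2\tau^8)$. Then $\mathrm E\|\hat q-q\|^2\le C\,\omega_p(\eta)^2$.*

For the second statement, the truncated moment is at most $\eta^p\tau^{3-p}=M_1\tau^4$ when $p<\infty$, and it vanishes when $p=\infty$. By Corollary 4.2, this order is optimal when $M_2=\infty$.

The segment in Theorem 4.3 is a space of the present form, with $u=2$ and $\phi(x_1),\phi(x_2)$ the two basis vectors. On that same instance, the given convex loss has a minimizer with error at least $cD_*$, while Algorithm 2 reaches $C\eta$.

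### 5.3 Extreme Learning Machines

Let $(w_j,b_j)_{j\le u}$ be i.i.d. hidden parameters, independent of the data. Let the activation satisfy $|\sigma|\le1$, and put $\phi_j(x)=u^{-1/2}\sigma(w_j\cdot x+b_j)$. We use the target class of Rahimi & Recht (2008).

**Corollary 5.3.** *Suppose that Assumptions 1 and 2 hold and that $q(x)=\mathrm E[a(w,b)\,\sigma(w\cdot x+b)]$ with $|a|\le B$. Let $\tau^2=(4B^2/u)\log\big(u/(M_1B)\big)$.*

*(i) The tournament over the readouts $\theta\in\{\pm B/\sqrt u\}^u$ satisfies $\mathrm E\|\hat q-q\|^2\le C\big(\tau^2+\epsilon u/(nM_1^2)\big)$.*

*(ii) If $\tau\le B/2$ and $n\ge u^4/(M_1B)^2$, then Algorithm 2 over the ball of radius $B$ satisfies $\mathrm E\|\hat q-q\|^2\le C\tau^2$.*

*Proof.* Given the hidden layer, draw the signs of $\theta$ independently, with means $a(w_j,b_j)/B$. Then $f(x)=\theta\cdot\phi(x)$ is an average of $u$ i.i.d. variables in $[-B,B]$ with mean $q(x)$. By Hoeffding's inequality,
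$$\mathrm P\big(|f(x)-q(x)|>\tau\big)\le2e^{-u\tau^2/(2B^2)}=2(M_1B/u)^2.$$
By (4), $\tau^2\ge4B^2/u$. It follows that $\mathrm E\,\omega(f)^2\le2\tau^2$. Under the conditions of (ii), it also follows that the expected numerator in (16) is at most $M_1\tau^4$. Apply Theorems 3.2 and 5.2. □

With $u\asymp\sqrt n$, part (i) gives a squared error of order $n^{-1/2}\log n$ without any upper density bound. Wang & Feng (2024) obtain this rate, up to logarithms, with the same width and for a larger target class, but they assume a bounded density. When $M_2=\infty$, inserting the approximation rate $u^{-1/2}$ into (2) only guarantees it with $u\asymp n$.

## 6 Conclusion

Without an upper density bound, the square root in (2) cannot be removed by any choice of training loss. It is optimal among all estimators when only the $L^1$ approximation error is controlled, and it can be improved for every $p>1$. The optimal bias is the truncated approximation error $\omega$. A tournament attains it for finite spaces. For bounded linear readouts and $p\ge3$, balanced forecasting attains the optimal exponent in polynomial time.

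These are worst-case statements about the VaR, and we make no optimality claim for the ES step. Two questions remain open. We do not know whether the exponent $p/(p+1)$ can be reached in polynomial time for $1<p<3$. We also do not know whether an efficient method can match the sample size of the tournament, which is of order $\tau^{-2}\log N$ for accuracy $\tau$, against $\tau^{-8}$ for Algorithm 2.

## 7 Appendix: Standard Inequalities

**Theorem 7.1** (Bernstein's inequality). *Let $Z_1,\dots,Z_n$ be independent with $|Z_i-\mathrm EZ_i|\le b$, and let $0<\lambda\le1/b$ and $L>0$. With probability at least $1-e^{-L}$,*
$$\sum_iZ_i\ge\sum_i\big(\mathrm EZ_i-\lambda\operatorname{Var}Z_i\big)-L/\lambda.$$

*Proof.* Since $e^t\le1+t+t^2$ for $t\le1$, we have $\mathrm Ee^{-\lambda(Z_i-\mathrm EZ_i)}\le e^{\lambda^2\operatorname{Var}Z_i}$. Apply Markov's inequality. □

For i.i.d. variables in $[0,b]$ we have $\operatorname{Var}Z\le b\,\mathrm EZ$. Apply the theorem to $-Z$ with $\lambda=1/b$, and to $Z$ with $\lambda=1/(2b)$. Each of the following then holds with probability at least $1-e^{-L}$:
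$$\mathrm E_nZ\le2\,\mathrm EZ+bL/n,\qquad\mathrm EZ\le2\,\mathrm E_nZ+4bL/n.\tag{17}$$

**Theorem 7.2** (Assouad's lemma; Theorem 2.12 in Tsybakov (2009)). *Consider laws indexed by $\{-1,1\}^k$. Suppose that any two whose indices differ in one coordinate are within total variation distance $1/2$. Then every estimator of the index has expected Hamming error at least $k/4$ under one of these laws.*
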